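# A worst-case example for path-following methods for $P_*(\kappa)$-LCPs based on Murty's matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derbal and Kebbiche analysed an interior-point algorithm for $P_*(\kappa)$-linear complementarity problems built on a kernel function with a double barrier term, and tested it on Murty's triangular matrix. We show that this matrix, with another right-hand side and a diagonal similarity when $\kappa>0$, is a worst case for path-following. Let $\rho=\sqrt{(1+4\kappa)n/\tau}$. For a class of kernels that contains theirs, the worst-case number of line segments needed to reduce the gap by a factor $\epsilon$ inside the neighborhood $\Psi\le\tau$ is $\Theta(\rho\log\frac1\epsilon)$. This holds if $1\le\tau\le n$, $\rho$ exceeds an absolute constant, and $(1+4\kappa)n2^{-n}\le\epsilon\le\frac1{64}$. The lower bound does not depend on how the steps are computed, and it extends to arcs of bounded degree. For kernel-based Newton steps it holds without the factor $\tau^{-1/2}$, provided that no product $x_is_i$ grows by more than a constant factor during a step. For $\kappa=0$ and a fixed kernel, a second right-hand side gives $\Omega(\sqrt n\log\frac1\epsilon)$ iterations for all step sizes up to a kernel-dependent constant, if $\mu$ never increases and $\log\frac1\epsilon$ is at most a small multiple of $\sqrt n$.

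2020 *Mathematics Subject Classification.* Primary 90C51; Secondary 90C33, 90C60.

*Keywords.* Linear complementarity problem, kernel function, lower bound, Murty's matrix, central path.

## 1. Introduction

The subject of this paper is the linear complementarity problem (LCP)

$$s=Mx+b,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1.1}$$

with a $P_*(\kappa)$-matrix $M\in\mathbb R^{n\times n}$. We ask how many steps a feasible path-following method needs in order to multiply the gap $x^Ts$ by $\epsilon$.

For $\kappa=0$, Kojima, Mizuno and Yoshise [10] showed that $O(\sqrt n\log\frac1\epsilon)$ steps suffice. Kojima et al. [9] extended interior-point methods to $\kappa>0$. Peng et al. [15] and Bai et al. [3] used kernel functions to bring large-update methods within a logarithmic factor of the $\sqrt n$ bound, and Lesaja and Roos [11] did the same for $P_*(\kappa)$-LCPs. Derbal and Kebbiche [4] used the double barrier kernel

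$$\psi_q(t)=\frac{t^2-1-\log t}{2}+\frac{\exp(t^{-q}-1)-1}{2q},\qquad q\ge1, \tag{1.2}$$

and obtained the bound $O\big((1+2\kappa)q\sqrt n(\log\sqrt n)^{(q+1)/q}\log\frac1\epsilon\big)$. Their test problem of variable size is Murty's matrix with $b=-e$. With their practical step size they report two inner iterations for every tested $n$ from 7 to 300. Recently, Ma, Végh and Vladu [12] reached $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ steps per constant reduction of the gap, and raised the possibility of a logarithmic dependence on $\kappa$.

The known lower bounds come mostly from linear optimization. Todd and Ye [16] forced long-step methods to take $\Omega(n^{1/3})$ iterations. Deza, Nematollahi and Terlaky [5] added redundant constraints to Klee–Minty cubes and reached $\sqrt n$ up to logarithmic factors. Mut and Terlaky [14] obtained every exponent below $\frac12$ for a predictor-corrector method. Allamigeon et al. [1], [2] bounded iteration counts by counting the segments of polygonal curves near the central path, and we adopt this point of view. For the LCP, Murty [13] introduced his matrix to show that pivoting methods can take exponentially many steps. Dussault et al. [6] gave a linear lower bound for a Newton-min method on the related problem of Fathi.

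Here we show that Murty's matrix is also a worst case for path-following. The results are as follows.

* If $1\le\tau\le n$, the ratio $(1+\kappa)n/\tau$ is large, and $(1+4\kappa)n2^{-n}\le\epsilon\le\frac1{64}$, then the worst-case number of segments needed in the neighborhood $\Psi\le\tau$ is
$$\Theta\left(\sqrt{\frac{(1+\kappa)n}{\tau}}\,\log\frac1\epsilon\right)$$
(Theorems 5.1 and 5.2). The upper bound asserts that a polygonal curve exists and does not give an algorithm for finding it.
* On the same example and for the same $\epsilon$, kernel-based Newton steps with bounded growth of the products $x_is_i$ need $\Omega(\sqrt{(1+\kappa)n}\log\frac1\epsilon)$ iterations, whatever the neighborhood (Theorem 5.3). This covers the default and dynamic step sizes of [4], uniformly in $q$.
* For $\kappa=0$, nonincreasing $\mu$ and a shorter range of $\epsilon$, the growth condition can be replaced by a constant upper limit on the step size. The constants then depend on the kernel (Theorem 5.4).

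We know of no published lower bound of the exact order $\sqrt n\log\frac1\epsilon$, and of none that determines the dependence on $\kappa$.

Our main example is Murty's problem [13] of order about $n/2$, preceded by about $n/2$ variables with zero right-hand side. The sum of these variables acts like the artificial variable of Lemke's method, so the central path reproduces the zigzag found by Murty. Bending the central path with many extra barrier terms is the idea of [5]. The exact order comes from the identity (3.3) below, which shows that Murty's matrix doubles the number of turns repeatedly without accumulating any loss.

Section 2 fixes the kernels and the methods considered. Section 3 studies the example, and Section 4 estimates the effect of a Newton step. The iteration bounds are proved in Section 5, and Section 6 concludes.

Products, quotients and functions of vectors are taken componentwise. We write $e$ for the all-one vector, $e_i$ for the $i$-th unit vector, and $\log$ for the natural logarithm. We put $w=xs$ and $t_+=\max\{t,0\}$. A superscript $+$ marks a value after a step.

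## 2. Preliminaries

**Definition 2.1.** [9] *For $\kappa\ge0$, a matrix $M$ is a $P_*(\kappa)$-matrix if every $x\in\mathbb R^n$ satisfies*
$$x^TMx+4\kappa\sum_i\big(x_i(Mx)_i\big)_+\ge0 .$$

A pair $(x,s)>0$ with $s=Mx+b$ is *strictly feasible*. If such a pair exists and $M$ is a $P_*(\kappa)$-matrix, then for each $\mu>0$ exactly one strictly feasible pair satisfies $xs=\mu e$ [9]. It is called the $\mu$-center.

Throughout, a *kernel* is a function $\psi$ on $(0,\infty)$ with

$$\psi(1)=0,\qquad \psi'(t)=t-\frac{B(t)}t, \tag{2.1}$$

where $B\ge0$ is continuously differentiable and nonincreasing, and $B(1)=1$. The choice $B=1$ gives the logarithmic kernel $\psi_c(t)=\frac{t^2-1}2-\log t$. The choice $B(t)=t^{1-q}$, $q>1$, gives a self-regular family from [15]. The kernel (1.2) has
$$B(t)=\tfrac12\big(1+t^{-q}\exp(t^{-q}-1)\big).$$

Integrating (2.1) from $1$, and using $\log t^2\le t^2/2$, we get

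$$\psi(t)\ge\psi_c(t)\ge\frac{t^2-2}4\quad(t>0),\qquad \psi(t)\le\frac{t^2-1}2\quad(t\ge1). \tag{2.2}$$

Put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The neighborhood $\mathcal N(\tau)$ consists of the strictly feasible pairs for which $\Psi(v)\le\tau$ for some $\mu>0$.

**Definition 2.2.** *Given $\mu_0>0$, an $\epsilon$-trajectory is a continuous curve of strictly feasible pairs that starts at the $\mu_0$-center and ends at a pair with $x^Ts\le\epsilon n\mu_0$. An arc of order $r$ is a continuous curve along which no affine function changes sign more than $r$ times.*

Segments have order 1, elliptic arcs have order 2, and polynomial curves of degree $r$ have order $r$.

The Newton direction associated with $\psi$ and $\mu$ solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v)=\mu B(v)-xs. \tag{2.3}$$

Figure 1 describes the methods that use this direction.

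> **Algorithm 1**
>
> **Input:** a kernel $\psi$, an accuracy $\epsilon$, and the $\mu_0$-center $(x,s)$.
>
> **While** $x^Ts>\epsilon n\mu_0$:
> 1. choose $\mu>0$ and solve (2.3);
> 2. choose $\alpha\in(0,1]$ with $(x,s)+\alpha(\Delta x,\Delta s)>0$;
> 3. move to this point.

*Figure 1. Kernel-based Newton method with free parameters.*

**Remark 2.1.** In [4], $\mu$ is multiplied by $1-\theta$ whenever $\Psi(v)<\tau$. The run starts with $\mu_0=1$, which can be arranged by scaling $b$, and stops when $n\mu\le\epsilon'$. For $\tau\le n$, (2.2) bounds the final gap by $6n\mu$, so our lower bounds apply with $\epsilon=6\epsilon'/n$. The practical rule of [4] also allows different step sizes for $x$ and $s$. Such a step leaves the residual $(\alpha_s-\alpha_x)\Delta s$ in the equation $s=Mx+b$, and we do not treat it.

## 3. Properties of the new test problem

Let $L_k$ be the lower triangular $k\times k$ matrix with ones on the diagonal and twos below it. This is Murty's matrix. Reversing the order of the indices gives the form used in [4, Section 6.2]. Note that $x^TL_kx=(e^Tx)^2$.

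Put
$$N=\lceil n/2\rceil,\qquad m=n-N,\qquad g=\sqrt{1+4\kappa},\qquad G=g\sqrt N.$$
For numbers $0=a_0<a_1<\dots<a_m$, consider (1.1) with

$$M=M_\kappa=\begin{pmatrix}L_N&0\\ 2g\,ee^T&L_m\end{pmatrix},\qquad b=(0,\dots,0,-2a_1,\dots,-2a_m)^T. \tag{3.1}$$

Thus $M_0=L_n$. A large multiple of $x=e$ gives a strictly feasible pair.

**Lemma 3.1.** *$M_\kappa$ is a $P_*(\kappa)$-matrix, and it is not a $P_*(\kappa')$-matrix for any $\kappa'<\kappa$.*

*Proof.* We have $M_\kappa=DL_nD^{-1}$ with $D=\mathrm{diag}(I_N,gI_m)$. For $x=Dy$, the product $x_i(M_\kappa x)_i$ equals $y_i(L_ny)_i$ multiplied by $1$ or by $g^2$. Hence the expression in Definition 2.1 is at least $g^2y^TL_ny\ge0$. For $y=e_N-e_{N+1}$ the only nonzero products are $1$ and $-g^2$, which excludes $\kappa'<\kappa$. □

For a strictly feasible pair and $1\le j\le m$, define
$$\xi_j=x_{N+j},\qquad y_j=s_{N+j},\qquad \omega=\Big(\frac1N\sum_{i\le N}w_i\Big)^{1/2},$$
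$$z_0=g\sum_{i\le N}x_i,\qquad z_j=z_{j-1}+\xi_j,\qquad h_j=a_j-a_{j-1}.$$
Also put $u_j=z_j-a_j$ for $0\le j\le m$. Each $u_j$ is an affine function of $x$.

**Lemma 3.2.** *At every strictly feasible pair, and for $1\le j\le m$,*
$$u_0=z_0=G\omega,\qquad y_j=z_j+z_{j-1}-2a_j, \tag{3.2}$$
$$u_j=\sqrt{(u_{j-1}-h_j)^2+\xi_jy_j}. \tag{3.3}$$

*Proof.* The first $N$ rows of $s=Mx+b$ give $\sum_{i\le N}w_i=(\sum_{i\le N}x_i)^2$, and row $N+j$ gives the formula for $y_j$. Hence $y_j+\xi_j=2u_j>0$ and $y_j-\xi_j=2(u_{j-1}-h_j)$. Subtracting the squares proves (3.3). □

**Lemma 3.3.** *If $1\le\tau\le n$ and $(x,s)\in\mathcal N(\tau)$, then $w_i\le900\tau\omega^2$ for all $i$.*

*Proof.* Take $\mu$ with $\Psi(v)\le\tau$. By (2.2), $w_i\le(4\tau+2)\mu\le6\tau\mu$. Put $t=\omega^2/\mu$. Since $\psi\ge\psi_c$, Jensen's inequality over the first $N$ coordinates gives
$$t-1-\log t\le2\tau/N\le4.$$
Hence $\log t\ge-5$, so $\mu\le150\omega^2$. □

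### 3.1. Oscillation of the trajectories

**Problem (P1)** is (3.1) with $h_j=2^{m-j}$ and $\mu_0=4^m/G^2$. The nonzero part of $b$ is then Murty's vector $(-2^m,\,-2^m-2^{m-1},\dots)$. At the $\mu_0$-center we have $u_0=2^m$.

**Lemma 3.4.** *Let $k,p\ge1$, $k+p\le m$ and $0<\eta\le h_{k+p}/3$. Consider a continuous curve of strictly feasible pairs of (P1) on which $\xi_jy_j\le\eta^2$ for all $j$. Suppose that $u_0=\frac32h_k$ at its start and $u_0=\frac12h_k$ at its end. Then $u_{k+p}-\frac12h_{k+p}$ changes sign at least $2^{p-1}$ times along the curve.*

*Proof.* By (3.3), $u_1\ge h_1-u_0$ and $u_j\ge u_{j-1}-h_j$. Since $h_{j-1}=2h_j$ for $j\ge2$, induction gives

$$u_j\ge h_j-u_0\qquad(1\le j\le m). \tag{3.4}$$

We first find a point of the curve with $u_{k-1}=h_k$. This is clear for $k=1$, so let $k\ge2$. At the end of the curve, (3.4) gives $u_{k-1}>h_k$. At the start we have $h_1-u_0\ge h_1/4$ and
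$$u_{j-1}-h_j\ge h_j-u_0\ge h_j/4\qquad(2\le j\le k-1).$$
There (3.3) gives $u_j\le|u_{j-1}-h_j|+2\eta^2/h_j$ for $j\le k-1$. By induction, $u_j\le h_j-u_0+4\eta^2/h_j$. In particular,
$$u_{k-1}\le h_k/2+2\eta^2/h_k<h_k.$$
The required point exists by continuity, and $u_k\le\eta$ there by (3.3).

Call a piece of the curve a *sweep of $u_j$* if $u_j\le\eta$ at one of its ends and $u_j\ge h_j-\eta$ at the other. At the point just found, $u_{k+1}\ge h_{k+1}-\eta$. At the end of the curve, $u_k\ge h_{k+1}$ by (3.4). So at some later point $u_k=h_{k+1}$, and there $u_{k+1}\le\eta$. Thus $u_{k+1}$ has a sweep.

Now let $k+2\le j\le k+p$ and take a sweep of $u_{j-1}$. At both of its ends, $u_j\ge|u_{j-1}-h_j|\ge h_j-\eta$. At some interior point $u_{j-1}=h_j$, and there $u_j\le\eta$. So the sweep splits into two sweeps of $u_j$, with the same $\eta$.

It follows that $u_{k+p}$ has $2^{p-1}$ consecutive sweeps. Each gives a sign change, because $\eta<\frac12h_{k+p}<h_{k+p}-\eta$. □

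We use the following range of accuracies:

$$(1+4\kappa)\,n\,2^{-n}\le\epsilon\le\tfrac1{64}. \tag{3.5}$$

**Proposition 3.1.** *Assume (3.5). Let $r\ge1$, $H\ge1$ and $K:=G/\sqrt H\ge18(r+1)$. Suppose that an $\epsilon$-trajectory of (P1) consists of arcs of order $r$ and satisfies $\max_iw_i\le H\omega^2$ at all of its points. Then the number of arcs is at least*
$$\frac{K}{360(r+1)}\log_2\frac1\epsilon .$$

*Proof.* Put
$$L=\log_2\tfrac1\epsilon,\qquad \ell=\lfloor(L-2)/4\rfloor,\qquad p=\lfloor\log_2(2K/9)\rfloor.$$
Then $\ell\ge L/10$, $p\ge1$ and $2^{p-1}>K/18$. By (3.5),
$$2\ell-1+p\le\tfrac12L-2+\tfrac12\log_2\big((1+4\kappa)n\big)\le m .$$

The trajectory starts with $u_0=2^m$. At its end $\omega^2\le2\epsilon\mu_0$, so
$$u_0\le2\sqrt\epsilon\,2^m\le4^{-\ell}2^m=\tfrac12h_{2\ell-1}. \tag{3.6}$$
Hence, for each $k=1,3,\dots,2\ell-1$, the trajectory has a piece on which $u_0$ goes from $\frac32h_k$ to $\frac12h_k$ while staying between these values. The $\ell$ pieces are disjoint, since the ranges of $u_0$ are disjoint.

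On the piece with index $k$ we have $w_i\le u_0^2/K^2\le\eta^2$, where $\eta=3h_k/(2K)\le h_{k+p}/3$. Lemma 3.4 gives an affine function with $2^{p-1}$ sign changes on this piece. No $r+1$ consecutive sign changes occur on one arc. So the piece contains at least
$$\left\lfloor\frac{2^{p-1}}{r+1}\right\rfloor\ge\frac K{36(r+1)}$$
junctions between arcs. Multiplying by $\ell$ finishes the proof. □

## 4. Estimates for the step size

In this section we follow one step of Algorithm 1 on a problem of the form (3.1). For a step size $\alpha\in(0,1]$, put
$$\varphi(t)=1-\frac{\alpha\psi'(t)}{2t}=1-\frac\alpha2+\frac{\alpha B(t)}{2t^2}.$$
This function is nonincreasing, $\varphi\ge\frac12$, and $\varphi(1)=1$.

**Lemma 4.1.** *Suppose that $w_1=\dots=w_N$ before a step. Then:*

*(a) $w_1^+=\dots=w_N^+$ and $\omega^+=\varphi(\omega/\sqrt\mu)\,\omega$;*

*(b) $w_i^+\le\varphi(v_i)^2w_i$ for all $i$;*

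*(c) if $\Gamma\ge1$, $w_i\le4\Gamma\omega^2$ and $w_i^+\le\Gamma w_i$, then $w_i^+\le4\Gamma(\omega^+)^2$.*

*Proof.* After eliminating $\Delta s$, system (2.3) is lower triangular with positive diagonal. Since $b_1=\dots=b_N=0$, its first $N$ equations are solved by
$$(\Delta x_i,\Delta s_i)=-\frac{\psi'(v_1)}{2v_1}(x_i,s_i).$$
This proves (a).

By (2.3), $x_i^+/x_i+s_i^+/s_i=2\varphi(v_i)$. The inequality of arithmetic and geometric means gives (b).

For (c), suppose first that $w_i\ge\omega^2$. Then (a), (b) and the monotonicity of $\varphi$ show that $w_i/\omega^2$ does not increase. If instead $w_i<\omega^2$, then $w_i^+\le\Gamma\omega^2\le4\Gamma(\omega^+)^2$. □

### 4.1. A right-hand side that blocks long steps

A step that ends very close to the boundary can make a product $w_i$ large in the next step, and then Proposition 3.1 gives little. To handle such steps we use a second right-hand side, in which new variables keep taking over the task of limiting the step. The use of a long sequence of blocking constraints is in the spirit of [16].

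We attach two constants to the kernel:
$$A=\sup_{1/2\le t<1}\frac{B(t)-t^2}{1-t^2}\in[1,\infty),\qquad \alpha_\psi=\inf_{t>1}\frac{t^2-1}{t^2-B(t)}\in(0,1].$$
Thus $\alpha_\psi$ is the largest step size for which the linearized equation (2.3) never carries a product from above $\mu$ to below $\mu$.

For $\psi_c$ we have $A=\alpha_\psi=1$. For $\psi_q$, the function $B$ is convex in the variable $t^2$, with slope $-q/2$ at $1$. This gives
$$\alpha_\psi=\frac2{q+2},\qquad A=\tfrac43\big(B(\tfrac12)-\tfrac14\big)=\exp\big(O(2^q)\big). \tag{4.1}$$

**Problem (P2)** is (3.1) with $\kappa=0$ and
$$a_j=(1+\sigma)^j,\qquad \sigma=\frac1{10Q},\qquad Q=\frac{\sqrt N}{1000A^2}.$$
We assume $Q\ge100$. The value $\mu_0$ is chosen so that $z_0=\frac12a_{\lfloor Q^2\rfloor}$ at the $\mu_0$-center.

At any strictly feasible pair, put
$$R=z_0/Q=1000A^2\omega,\qquad \beta=25\cdot10^{-6},$$
so that $\beta R^2=25A^4\omega^2$.

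**Lemma 4.2.** *Let $1\le F\le Q^2$, and suppose that $y_j\ge2R$ and $\xi_jy_j\le\beta R^2$ for all $j\le F$. Then $a_F\le1.01z_0$. If also $a_F\ge z_0/2$, then $\sum_{j\le F}y_j^{-2}\le37/R^2$.*

*Proof.* We may assume $a_F\ge z_0/2=QR/2$. Write $k=F-j$. Call $j$ *near* if $k\le10Q$, and *far* otherwise. We have
$$a_F-a_j\ge a_F\frac{k\sigma}{1+k\sigma},$$
which is at least $kR/40$ for near $j$ and at least $QR/4$ for far $j$.

We prove by downward induction on $j$ that
$$y_j\ge2R+a_F-a_j. \tag{4.2}$$
This holds for $j=F$. By (3.2), $y_j\ge y_F+2(a_F-a_j)-2\sum_{i=j}^F\xi_i$. So for $j<F$ it suffices to show that $2\sum_{i=j}^F\xi_i\le a_F-a_j$.

Every $\xi_i$ with $i\le F$ is at most $\beta R/2$. For near $j<F$ this gives $2\sum_{i=j}^F\xi_i\le(k+1)\beta R\le kR/40$. For far $j$, the induction hypothesis gives $\xi_i\le4\beta R/Q$ for all far $i>j$. Hence
$$\sum_{i=j}^F\xi_i\le(10Q+2)\frac{\beta R}2+Q^2\,\frac{4\beta R}Q\le10\beta QR\le\frac{QR}8 .$$
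This proves (4.2).

The same count gives $\sum_{i\le F}\xi_i\le10\beta z_0$, so $a_F<z_F\le1.01z_0$. Finally, by (4.2),
$$\sum_{j\le F}\frac{R^2}{y_j^2}\le\sum_{k\ge0}\Big(2+\frac k{40}\Big)^{-2}+Q^2\cdot\frac{16}{Q^2}\le\frac14+20+16<37.\qquad\square$$

We call $(x,s,\mu)$ *blocked* if $w_1=\dots=w_N\ge\mu$ and there are an integer $1\le F\le Q^2$ and a number $d\ge0$ such that

$$\xi_jy_j\le25A^2\omega^2,\qquad \xi_j(y_j+d)\ge\mu\quad(j\le F),\qquad d\le5.5R, \tag{4.3}$$

$$y_j\ge2R\quad(j\le F),\qquad 2y_F+d\le10R. \tag{4.4}$$

Here $y_F$ is the variable that limits the next step, and $d$ measures how far the products have fallen below $\mu$. Decreasing $\mu$ preserves the property of being blocked.

**Lemma 4.3.** *Suppose that $w_1=\dots=w_N\ge\mu$, that $z_0\ge2a_1$, and that (4.3) holds for some $F\le Q^2$ and $d\ge0$. If $y_j<2R$ for some $j\le F$, then $(x,s,\mu)$ is blocked.*

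*Proof.* Let $F'+1$ be the first such index. Since $y_1>2(z_0-a_1)\ge z_0\ge2R$, we have $F'\ge1$. By (3.2) and Lemma 4.2,
$$y_{F'}\le y_{F'+1}+2\sigma a_{F'}\le2.21R.$$
So (4.3) and (4.4) hold with $F'$ in place of $F$. □

**Lemma 4.4.** *Take a step of Algorithm 1 from a blocked triple. Then $z_0^+=(1-\lambda)z_0$ with $0\le\lambda\le3/Q$. If moreover $\alpha\le\alpha_\psi$ and $z_0^+\ge2a_1$, then $(x^+,s^+,\mu)$ is blocked.*

*Proof.* By Lemma 4.1(a), $\lambda=1-\varphi(v_1)$. Since $v_1\ge1$, we have $0\le\lambda\le\alpha/2$.

*Step 1: the step is short.* From $2(z_0-a_F)\le y_F\le5R$ we get $a_F\ge z_0/2$. Lemma 4.2 therefore gives
$$\sum_{j\le F}y_j^{-2}\le\frac{37}{R^2},\qquad \sum_{j\le F}\frac{\xi_j}{y_j}\le37\beta\le10^{-3}.$$

For $j\le F$, (4.3) and (4.4) give $v_{N+j}^2\ge y_j/(y_j+d)>\frac14$. Hence the right-hand side $\pi_j=\mu B(v_{N+j})-\xi_jy_j$ of (2.3) satisfies
$$\pi_j\le A(\mu-\xi_jy_j)_+\le A\mu d/y_j .$$

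Put $E_j=z_j-z_j^+$ and $f_j=y_j-y_j^+=E_j+E_{j-1}$. Since $\xi_j^+-\xi_j=E_{j-1}-E_j$, equation (2.3) reads
$$E_j=\frac{y_j-\xi_j}{y_j+\xi_j}E_{j-1}-\frac{\alpha\pi_j}{y_j+\xi_j}.$$
Let $\iota=37A\alpha\mu d/R^2$, so that $\iota\le10^{-3}\alpha d$. Iterating the recurrence gives
$$E_j\ge c_{ij}E_i-\iota\qquad(0\le i\le j\le F),$$
with constants $c_{ij}\in[0.998,1]$.

As $E_0=\lambda z_0\ge0$, all $E_j$ with $j\le F$ are at least $-\iota$. Consequently $E_i\le(E_j+\iota)/0.998$ for $i\le j\le F$. With $\bar f=(f_F+2\iota)/0.998$, we obtain
$$-2\iota\le f_j\le\bar f\quad(1\le j\le F),\qquad 2\lambda QR=2E_0\le\bar f. \tag{4.5}$$
Positivity of $y_F^+$ means $f_F<y_F\le5R$. So $\bar f\le5.03R$ and $\lambda\le3/Q$.

*Step 2: condition (4.3) is preserved.* Assume from now on that $\alpha\le\alpha_\psi$ and $z_0^+\ge2a_1$. Then
$$(\omega^+)^2=\mu v_1^2\varphi(v_1)^2\ge\mu\big(v_1^2-\alpha(v_1^2-B(v_1))\big)\ge\mu.$$
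For $t\ge\frac12$ we have $\varphi(t)\le1+\frac32A\le\frac52A$. So Lemma 4.1 with $\Gamma=\frac{25}4A^2$ preserves the first inequality of (4.3).

Define
$$d^+=\max\{(1-\alpha/2)d,\ \bar f\}.$$
Since $R^+=(1-\lambda)R$ and $\lambda\le\min\{\alpha/2,\,0.03\}$, we have $d^+\le5.5R^+$.

Fix $j\le F$, drop the index, and put $\xi^\circ=\mu/(y+d)\le\xi$. By (2.3),
$$y\xi^+=(\xi y+\alpha\pi)+\xi f.$$
The bracket is at least $(1-\alpha)\xi y+\alpha\mu$ if $\xi y\le\mu$. It is at least $\mu$ if $\xi y>\mu$, because $\alpha\le\alpha_\psi$. In both cases it is at least
$$(1-\alpha)\xi^\circ y+\alpha\mu=\xi^\circ(y+\alpha d).$$

If $f\ge0$, then $\xi f\ge\xi^\circ f$. If $f<0$, we use (4.5), $A\xi y\le\beta R^2$ and $\mu/y\le4\xi^\circ$ to get
$$\xi|f|\le2\iota\xi\le74\beta\,\alpha d\,\mu/y\le\tfrac12\alpha d\,\xi^\circ .$$
So in both cases $y\xi^+\ge\xi^\circ(y+t)$, where $t=f_++\alpha d/2$.

The definition of $d^+$ and (4.5) give $y^++d^+\ge y+(d-t)_+$. Therefore
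$$\xi^+(y^++d^+)\ge\xi^\circ\,\frac{(y+t)\big(y+(d-t)_+\big)}y\ge\xi^\circ(y+d)=\mu .$$

*Step 3: condition (4.4).* If $y_j^+<2R^+$ for some $j\le F$, Lemma 4.3 finishes the proof. Otherwise we keep the same $F$. Using $f_F=0.998\bar f-2\iota$ and (4.5), we get
$$2y_F^++d^+\le2y_F+d-\Big(\frac{\alpha d}2-4\iota\Big)-0.996\bar f\le10R-10\lambda R=10R^+.\qquad\square$$

## 5. Iteration complexity

We begin with the bounds that do not depend on the search direction. Recall that $\rho=\sqrt{(1+4\kappa)n/\tau}$.

**Theorem 5.1.** *Let $\psi$ be any kernel of the form (2.1). Let $1\le\tau\le n$, $r\ge1$ and $\rho\ge800(r+1)$, and assume (3.5). Every $\epsilon$-trajectory of (P1) that lies in $\mathcal N(\tau)$ and consists of arcs of order $r$ has at least*
$$\frac{\rho}{16000(r+1)}\log_2\frac1\epsilon$$
*arcs.*

*Proof.* By Lemma 3.3, Proposition 3.1 applies with $H=900\tau$. Here $K\ge\rho/(30\sqrt2)\ge\rho/43\ge18(r+1)$. □

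For segments, no $P_*(\kappa)$-LCP is worse by more than a constant factor.

**Theorem 5.2.** *Consider any strictly feasible $P_*(\kappa)$-LCP and any kernel of the form (2.1). For all $\mu_0>0$, $\tau>0$ and $\epsilon\in(0,1)$, there is an $\epsilon$-trajectory in $\mathcal N(\tau)$ with at most $\lceil\frac{1+\rho}2\log\frac1\epsilon\rceil$ segments.*

*Proof.* Put $\vartheta=\rho/(1+\rho)$. Let $(x,s)$ and $(x',s')$ be the centers for $\mu$ and $\vartheta^2\mu$, and put
$$\chi_i=\frac{x_i'}{x_i}+\frac{s_i'}{s_i}-2\vartheta.$$
The two quotients have product $\vartheta^2$, so $\chi_i\ge0$. Also
$$(x_i'-x_i)(s_i'-s_i)=\mu\big((1-\vartheta)^2-\chi_i\big)\le\mu(1-\vartheta)^2 .$$
Applying Definition 2.1 to $x'-x$ gives $\sum_i\chi_i\le(1+4\kappa)n(1-\vartheta)^2$.

For $0\le t\le1$, the products at the point $(1-t)(x,s)+t(x',s')$ are
$$\mu\big(\nu^2+t(1-t)\chi_i\big),\qquad \nu=1-t+t\vartheta\ge\vartheta.$$
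With the barrier parameter $\mu\nu^2$ we have $v\ge e$. By (2.2),
$$\Psi(v)\le\frac12\sum_i(v_i^2-1)\le\frac{(1+4\kappa)n(1-\vartheta)^2}{8\vartheta^2}=\frac\tau8 .$$
So the segment lies in $\mathcal N(\tau)$. Now join the centers for $\mu_0,\vartheta^2\mu_0,\vartheta^4\mu_0,\dots$ and use $\log(1/\vartheta)\ge1/(1+\rho)$. □

**Remark 5.1.** For $\kappa=0$ and $\tau=1$, Theorem 5.1 matches the bound of the algorithm in [10]. At $\epsilon=n2^{-n}$ it gives $\Omega(n^{3/2})$ steps on Murty's matrix with integer data. For $\epsilon=\frac1{64}$, condition (3.5) allows $n=O(\log\kappa)$. So no method whose trajectory consists of arcs of bounded order in $\mathcal N(\tau)$, $\tau\le n$, can lower the exponent $\frac12$ of $\kappa$ obtained in [12] while remaining polynomial in $n$.

**Remark 5.2.** For the wide neighborhood $\{xs\ge\gamma\,(x^Ts/n)\,e\}$ with fixed $\gamma\in(0,1)$, the worst-case number of segments is $\Theta(\sqrt\kappa\log\frac1\epsilon)$ when $\kappa$ is large and (3.5) holds. The lower bound is Proposition 3.1 with $H=n/\gamma$. For the upper bound, the curve in the proof of Theorem 5.2 with $\tau=4(1-\gamma)n$ has $v\ge e$ and $\|v\|^2\le(2-\gamma)n\le n/\gamma$.

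**Remark 5.3.** The solution of (P1) is not strictly complementary, but Theorem 5.1 does not rely on this. Replace the zeros in $b$ by $-\zeta$, where $0<g\zeta\le\frac12$. The solution then has $x_i+s_i=\zeta$ for $i\le N$ and $u_j=h_j-g\zeta>0$ for $j\ge1$, so it is strictly complementary. The only change in Lemma 3.2 is that $G\omega\le u_0\le G\omega+g\zeta$. Inequality (3.6) still holds, because $\sqrt\epsilon\,2^m\ge1$. The rest of the proof is unchanged.

By Theorem 5.2, a large threshold $\tau$ permits a trajectory with far fewer segments. The next two theorems show that Algorithm 1 does not find it, under the stated conditions on the steps.

**Theorem 5.3.** *Assume (3.5), and let $\Gamma\ge1$ satisfy $\sqrt{(1+4\kappa)n/\Gamma}\ge102$. Run Algorithm 1 on (P1) with any kernel of the form (2.1) and any choices of $\mu$ and $\alpha$. Suppose that along each step no product $x_is_i$ exceeds $\Gamma$ times its value at the start of that step. Then the number of iterations is at least*
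$$\frac1{2100}\sqrt{\frac{(1+4\kappa)n}\Gamma}\,\log_2\frac1\epsilon .$$

*Proof.* Initially all products equal $\omega^2$. Apply Lemma 4.1 to each step and to each of its initial parts. By induction, $\max_iw_i\le4\Gamma\omega^2$ on the whole polygonal curve through the iterates. Now use Proposition 3.1 with $H=4\Gamma$ and $r=1$. □

**Remark 5.4.** By Lemma 4.1(b), the growth condition holds in the following two cases.

(i) Every step starts with $v\ge\gamma e$. Then $\Gamma=(1+B(\gamma)/(2\gamma^2))^2$ works for all step sizes. This covers classical long-step methods in the wide neighborhood.

(ii) The kernel is $\psi_q$ and $\alpha\le c\tilde\alpha$, where $\tilde\alpha$ is the default step size of [4, (4.5)]:
$$\tilde\alpha^{-1}=(1+2\kappa)\big(1+(2q+1)(1+4\delta)\Lambda^{(q+1)/q}\big),$$
with $\delta=\frac12\|\nabla\Psi(v)\|$ and $\Lambda=1+\log(2+8\delta)$. For $v_i<1$, the inequality $|\psi_q'(v_i)|\le2\delta$ gives $v_i^{-q}\le\Lambda$. Hence $\tilde\alpha|\psi_q'(v_i)|\le v_i/6$, and $\Gamma=(1+c/12)^2$ works for every $q$. This covers the theoretical and dynamic choices of [4].

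**Theorem 5.4.** *Let $\psi$ be a kernel of the form (2.1). Let $Q=\sqrt{\lceil n/2\rceil}/(1000A^2)\ge100$ and $\exp(-Q/10)\le\epsilon<\frac12$. Run Algorithm 1 on (P2), whose matrix is $L_n$, with nonincreasing values $\mu\le\mu_0$ and arbitrary step sizes $\alpha\le\alpha_\psi$. Then the number of iterations is at least*
$$\frac Q7\log\frac1{2\epsilon}.$$

*Proof.* Let $\bar z$ be the initial value of $z_0$, and let $F=\lfloor Q^2\rfloor$. Since $(F-1)\log(1+\sigma)\ge Q/11$, we have
$$\bar z\ge\tfrac12a_1\exp(Q/11),\qquad\text{and hence}\qquad \sqrt{2\epsilon}\,\bar z\ge2a_1. \tag{5.1}$$

At the start, (4.3) holds with this $F$ and $d=0$. As $a_F=2\bar z$, Lemma 4.2 shows that $y_j<2R$ for some $j\le F$. By Lemma 4.3, the initial triple is blocked.

By Lemma 4.4 and (5.1), every iterate up to the last one before $z_0$ first drops to $\sqrt{2\epsilon}\,\bar z$ or below is blocked. Each step from such an iterate multiplies $z_0$ by at least $1-3/Q\ge\exp(-3.1/Q)$. By (3.2), termination requires $z_0\le\sqrt{2\epsilon}\,\bar z$. This takes at least $\frac Q{6.2}\log\frac1{2\epsilon}$ steps. □

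For a fixed kernel and $\epsilon\le\frac14$ in the stated range, this is $\Omega(\sqrt n\log\frac1\epsilon)$. For the choice $q=\log\log\sqrt n$ made in [4], (4.1) gives $A=n^{o(1)}$, so $Q=n^{1/2-o(1)}$.

**Remark 5.5.** Take $\theta=0.99$ and $\tau=n$, as in the experiments of [4], and suppose that $Q\ge\max\{100,\,8/\alpha_\psi\}$. Then the first outer iteration on (P2) needs at least $Q/3$ steps for *all* step sizes $\alpha\in(0,1]$. This includes exact line search on $(0,1]$ and the ratio test with a common step size.

Indeed, the outer iteration starts with $v_1=10$. It cannot end while $v_1\ge3$, because $N\psi_c(3)>n$. During this time $z_0\ge0.3\bar z\ge2a_1$ and $\lambda\ge3\alpha/8$. The first assertion of Lemma 4.4 then forces $\alpha\le8/Q\le\alpha_\psi$, so the second assertion keeps the iterates blocked. The number of steps is therefore at least $\frac Q{3.1}\log\frac{10}3\ge\frac Q3$.

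## 6. Conclusion

In the range of Theorem 5.1, the worst-case number of segments needed to follow the central path of a $P_*(\kappa)$-LCP within $\mathcal N(\tau)$ is $\Theta(\sqrt{(1+\kappa)n/\tau}\,\log\frac1\epsilon)$. A diagonal similarity of Murty's matrix attains it. For the step sizes covered by Theorem 5.3 with constant $\Gamma$, no choice of kernel of the form (2.1), threshold or barrier update improves the dependence on $n$ in [4] by more than its logarithmic factors. This is so even on the matrix used for the experiments of that paper.

These are bounds for feasible path-following in the given scaling. The examples themselves can be solved by substitution, and $M_\kappa$ becomes monotone under a rescaling of the kind studied by E.-Nagy and Végh [7].

We have not determined whether an efficient algorithm attains the bound of Theorem 5.2 for $\kappa>0$, or whether the factor $1+2\kappa$ is necessary for the kernel methods of [4] and [8]. It would also be of interest to find the worst case on Murty's matrix for accuracies below the range (3.5).
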